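# Optimal Two-Sided Bounds for Validation with an Arbitrary Bounded Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest possible probability that the Validation estimate, computed from $m$ test examples, differs from the generalization error by more than $\varepsilon$ in either direction. The loss is an arbitrary function with values in $[0,1]$, and the only condition is $m\varepsilon\ge3$. The answer is the binomial expression that Jaworski obtained for the 0-1 loss. The proof does not need identical distributions, so it gives the optimal form of the two-sided Hoeffding inequality at every real deviation $t\ge 3$ of the sum. For $m\ge10$ and reliability at least $0.9$, every two-sided guarantee for the 0-1 loss holds unchanged for all losses in $[0,1]$.

**Keywords:** validation, hold-out estimate, Hoeffding's inequality, Bernoulli sums, discrete isoperimetry

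## 1. Introduction

Validation estimates the generalization error $\mathcal E(f)$ of a classifier $f$ by its empirical error $\mathcal E_{\mathbf z}(f)$ on $m$ test examples. We look for the least $\delta$ in the bound

$$\mathrm P\big(|\mathcal E(f)-\mathcal E_{\mathbf z}(f)|>\varepsilon\big)\le\delta. \tag{1}$$

Jaworski [9, Theorem 3.2] found it for the 0-1 loss, assuming $m\ge 1+1/(4\varepsilon^2)$. For a general loss he gave a procedure that approximates the one-sided bound.

We prove that for losses in $[0,1]$ and $3/m\le\varepsilon<1$ the least $\delta$ is

$$\max_{0\le k<m(1-\varepsilon)}\Big[\mathrm P\big(\mathrm{Bin}(m,\varepsilon+\tfrac km)\le k\big)+\mathrm P\big(\mathrm{Bin}(m,\varepsilon+\tfrac km)\ge k+\lfloor2m\varepsilon\rfloor+1\big)\Big].$$

This is Jaworski's expression, now without the assumption that the loss is 0-1 valued. Adding two optimal one-sided bounds does not give it, because the two tails are in general maximized by different distributions. We show instead that, for two-valued summands, one binomial distribution dominates both tails at once.

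Section 2 fixes the notation and recalls two classical reductions. Section 3 proves an inequality for a conditional mean, which Section 4 combines with an isoperimetric inequality. Sections 5 and 6 give the optimal bounds for a given $\varepsilon$ and for a given $\delta$. Earlier work and the remaining range are discussed in Section 7.

## 2. The basic definitions

Let $\rho$ be a probability measure on $\mathcal X\times\mathcal Y$, where $\mathcal X$ contains the examples and $\mathcal Y$ the decisions. Let $V:\mathcal Y\times\mathcal Y\to[0,1]$ be the *loss function*. The test sample $\mathbf z=((x_i,y_i))_{i\le m}$ is drawn from $\rho^m$ independently of the training data, so we may treat the classifier $f$ as fixed. Its *generalization error* and *empirical error* are

$$\mathcal E(f)=\int V(y,f(x))\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m\xi_i,\qquad\text{where } \xi_i=V(y_i,f(x_i)).$$

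Thus $m(\mathcal E_{\mathbf z}(f)-\mathcal E(f))$ equals

$$S=\sum_{i=1}^m(\xi_i-E\xi_i).$$

From now on we assume only that the $\xi_i$ are independent and take values in $[0,1]$. We write $y_+=\max(y,0)$ and $y_-=\max(-y,0)$.

**Definition 2.1.** A *weighted sum* is a finite sum $\sum_i w_i(B_i-p_i)$, where $0\le w_i\le1$ and the $B_i$ are independent Bernoulli variables with means $p_i\in(0,1)$.

**Lemma 2.1.** The law of $S$ is a mixture of laws of weighted sums with $m$ terms.

**Proof:**
Let $\mu\ne\delta_0$ be the law of $Y=\xi_i-E\xi_i$, and let $\mu_{a,b}$ be the centred law on $\{a,b\}$. The standard decomposition

$$\mu=\mu(\{0\})\,\delta_0+\iint_{a<0<b}\frac{b-a}{EY_+}\,\mu_{a,b}\;\mu(da)\,\mu(db)$$

involves only pairs with $b-a\le1$. Apply it to each summand independently. □

**Lemma 2.2.** (Hoeffding [7, Corollary 2.1 and Theorem 4]) Let $N$ be a sum of $n$ independent Bernoulli variables, with $EN=\lambda$.

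(i) For any function $g$, the minimum of $Eg(N)$ for fixed $n$ and $\lambda$ is attained at a vector of success probabilities whose entries other than $0$ and $1$ are all equal.

(ii) For integers $k\le\lambda-1$ and $l\ge\lambda+1$,

$$\mathrm P(N\le k)\le \mathrm P(\mathrm{Bin}(n,\lambda/n)\le k),\qquad \mathrm P(N\ge l)\le \mathrm P(\mathrm{Bin}(n,\lambda/n)\ge l).$$

## 3. An inequality for a conditional mean

For a Lipschitz function $G$ put

$$G^\flat(y)=\inf_{0<|u|\le1}\frac{G(y+u)-G(y)}u .$$

The first lemma is a form of the zero-bias coupling of Goldstein and Reinert [6].

**Lemma 3.1.** If $X$ is a weighted sum with variance $v$, then $E[XG(X)-vG^\flat(X)]\ge0$.

**Proof:**
Let $w(B-p)$ be a summand with $w>0$, let $X'$ be the sum of the others, and put $q=1-p$. Then

$$E[w(B-p)G(X)]=w^2pq\;E\,\frac{G(X'+wq)-G(X'-wp)}w\ge w^2pq\;EG^\flat(X),$$

because $X$ is one of the points $X'+wq$ and $X'-wp$. Add these inequalities. □

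Now let $T=\mathrm{Bin}(n,p)-np$, where $n\ge1$ and $0<p<1$. Put $q=1-p$, $\tau=npq$ and $\Lambda=\mathbb Z-np$. For $j\in\Lambda$ let

$$\pi(j)=\mathrm P(T=j),\qquad \varphi(j)=\sum_{i\in\Lambda,\ i\ge j}i\,\pi(i).$$

Let $a\in(0,1]$ be the least positive element of $\Lambda$, and put

$$K=\varphi(a+2)+\pi(a+1),\qquad D=(K-\varphi(a-1))_+ .$$

**Lemma 3.2.** The following hold for $j\in\Lambda$.

(a) $\varphi(j)=(\tau+qj)\pi(j)$ and $\varphi(j+1)=(\tau-pj)\pi(j)$.

(b) $\pi(j)\le\pi(j-1)$ if $j\ge1$, and $\pi(j-1)\le\pi(j)$ if $j\le0$.

(c) $(2-a)\pi(a-2)\le2\pi(a)$.

(d) $K\le(\tau+q)\pi(a+1)$, $\;D\le(1-a)\pi(a-1)$, and $D\le(2-a)\pi(a+1)$.

**Proof:**
For the integer $k=np+j$ we have $\tau+qj=kq$ and $\tau-pj=(n-k)p$. The recursion for binomial probabilities therefore reads

$$(\tau+qj)\,\pi(j)=(\tau-p(j-1))\,\pi(j-1),\qquad j\in\Lambda. \tag{2}$$

This gives (b). Since $j\pi(j)=(\tau+qj)\pi(j)-(\tau-pj)\pi(j)$, telescoping gives (a), which is de Moivre's identity.

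Put $c=\lfloor np\rfloor$ and $\gamma=np-c=1-a$, so that $\tau=(c+\gamma)q$. If $c=0$, then $\pi(a-2)=0$. If $c\ge1$, two applications of (2) give

$$\pi(a-2)\le\frac{c(c+1)q^2}{\tau^2}\,\pi(a)\le\frac{c+1}{c+\gamma}\,\pi(a)\le\frac2{1+\gamma}\,\pi(a).$$

This proves (c).

By (a), $K=(\tau+q-pa)\pi(a+1)$. Moreover,

$$K\le\varphi(a+1)\le\varphi(a)=\varphi(a-1)+(1-a)\pi(a-1).$$

These facts give the first two inequalities in (d). For the third put $r=cq$. Then $\varphi(a-1)=r\pi(a-1)$ and $K=(r-2p+2-a)\pi(a+1)$, so we need

$$(r-2p)\,\pi(a+1)\le r\,\pi(a-1).$$

We may assume $r>2p$. By (2),

$$(r+2q)\pi(a+1)=(r+\gamma-p)\pi(a)\le(r+q)\pi(a)=(r+\gamma)\pi(a-1)\le(r+1)\pi(a-1).$$

It remains to note that $(r-2p)(r+1)\le r(r+2q)$. □

The next lemma will allow us to raise all weights to $1$.

**Lemma 3.3.** Let $X$ and $T$ be independent weighted sums, and let all weights in $T$ be equal to $1$ ($T$ may have no terms). Then for every $x\ge2$,

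$$E\big[X\,\mathbf 1\{x<X+T\le x+1\}\big]\ge0 .$$

**Proof:**
By Lemma 2.2(i) we may assume that $T$ is zero or a centred binomial variable. The first case is obvious. In the second we use the notation of Lemma 3.2.

The intervals $C_j=(x-j,\,x-j+1]$, $j\in\Lambda$, partition the line. Let $F=\pi(j)$ on $C_j$. We have to prove that $E[XF(X)]\ge0$.

Let $C_{j_0}$ be the interval containing $0$. Then $x<j_0\le x+1$, and so $j_0\ge a+2$. By Lemma 3.2(b), $F$ is nondecreasing on $(-\infty,x-a+1]$. Put

$$v=\operatorname{Var}X,\qquad A=v+\tau+q,\qquad \ell=\min(F(0),K/A).$$

Recall that $EX_+=EX_-$. It is enough to show

$$E[X_-F(X)]\le\ell\,EX_+\le E[X_+F(X)]. \tag{3}$$

*The left inequality.* Let $H$ be the continuous function that vanishes near $-\infty$ and has slope

- $(j-1)\pi(j-1)$ on $C_j$, for $j>j_0$;
- $\pi(j_0)$ on $(x-j_0,0)$;
- $0$ on $(0,\infty)$.

It is nondecreasing, and $H(x-j)=\varphi(j)$ for $j\ge j_0$. Lemma 3.2(a),(b) therefore gives

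$$H(y)\ge(\tau+q)F(y)\quad\text{for }y<0,\qquad H(0)\le\varphi(j_0)+\pi(j_0)\le K. \tag{4}$$

Fix $y<0$. We claim that $H'(u)\ge\lceil-u\rceil_+F(y)$ for almost all $u>y-1$. This is trivial for $u>0$. For $u\in(x-j_0,0)$ we have $\lceil-u\rceil=1$ and $H'(u)=F(0)\ge F(y)$. For $u\in C_j$ with $j>j_0$ we have

$$j-1>x-u-1\ge1-u\ge\lceil-u\rceil,\qquad \pi(j-1)=F(u+1)\ge F(y).$$

This proves the claim.

The function $\lceil-u\rceil_+$ is nonincreasing. Its average over an interval of length at most $1$ with endpoint $y$ is thus at least its average over $(y,y+1)$, which equals $-y$. Hence $H^\flat(y)\ge-yF(y)$. Together with (4) and $H^\flat\ge0$, this gives

$$yH(y)-vH^\flat(y)\le\begin{cases}AyF(y)&\text{if }y<0,\\ Ky&\text{if }y\ge0.\end{cases}$$

By Lemma 3.1, $A\,E[X_-F(X)]\le K\,EX_+$. Monotonicity of $F$ also gives $E[X_-F(X)]\le F(0)EX_-$. The left inequality in (3) follows.

*The right inequality.* Let $J$ be the continuous function that equals $K$ on $(-\infty,x-a]$, is linear on each $C_j$, and satisfies

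$$J(x-j)=\min(K,\varphi(j))\qquad\text{for }j\le a-1.$$

Denote its slope on $C_j$ by $-d_j$. Then $d_j=0$ for $j\ge a+1$, $d_a=D$, and

$$0\le d_j\le(1-j)\pi(j-1)\qquad\text{for }j\le a. \tag{5}$$

For $j=a$ this is in Lemma 3.2(d). For $j\le a-1$ it follows from $\varphi(j)-\varphi(j-1)=(1-j)\pi(j-1)$.

Write a point of $C_j$ as $y=x-j+\theta$ with $0<\theta\le1$. Then $y\ge2-j+\theta$ and

$$-J^\flat(y)\le\max\big(d_{j+1},\;d_j,\;(1-\theta)d_j+\theta d_{j-1}\big).$$

We show that for $j\le a+1$,

$$J(y)\le(\tau+q)\pi(j),\qquad -J^\flat(y)\le y\,\pi(j). \tag{6}$$

For $j\in\{a,a+1\}$ the first inequality follows from $J\le K$ and Lemma 3.2(b),(d). For $j\le a-1$ we have $J(y)\le\varphi(j)\le\tau\pi(j)$. The second inequality has three cases.

- If $j=a+1$, then Lemma 3.2(d) gives
$$-J^\flat(y)\le\theta D\le\theta(2-a)\pi(a+1)\le(1-a+\theta)\pi(a+1).$$
- If $j=a$, then $d_a\le(2-a)\pi(a)$ by Lemma 3.2(b),(d), and $d_{a-1}\le2\pi(a)$ by (5) and Lemma 3.2(c). Hence $-J^\flat(y)\le(2-a+\theta)\pi(a)$.
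- If $j\le a-1$, then $j\le0$. By (5) and Lemma 3.2(b), each of $d_{j+1},d_j,d_{j-1}$ is at most $(2-j)\pi(j)$.

This proves (6).

Let $G=\min(J,A\ell)$. Then $G\le J$, and $G^\flat\ge J^\flat$ because $J$ is nonincreasing. If $y>x-a-1$, then $y>0$, and (6) gives

$$yG(y)-vG^\flat(y)\le AyF(y).$$

If $y\le x-a-1$, then $G=A\ell$ on $[y-1,y+1]$, so the left side equals $A\ell y$. For such $y$ that are positive this is again at most $AyF(y)$, since $F(y)\ge F(0)\ge\ell$. Lemma 3.1 now gives

$$0\le A\,E[X_+F(X)]-A\ell\,EX_-,$$

which is the right inequality in (3). □

## 4. Bounds for weighted sums

In this section

$$W=\sum_{i=1}^m w_i(B_i-p_i),\qquad N=B_2+\dots+B_m,\qquad M=EN.$$

Note that $N$ omits $B_1$. Let $U$ be uniform on $[0,1]$ and independent of the $B_i$, and put

$$\Psi(r)=\mathrm P(N+U\le r).$$

We compare $W$ with $\Psi$ in two ways. The first controls each tail separately.

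**Lemma 4.1.** For $t\ge3$,

$$\mathrm P(W\ge t)\le1-\Psi(M+t),\qquad \mathrm P(W\le-t)\le\Psi(M+1-t).$$

**Proof:**
The first summand of $W$ is stochastically smaller than $U$. Indeed, it can reach a level $u>0$ only if $u\le1-p_1$, and then it does so with probability $p_1\le1-u$. Hence

$$\mathrm P(W\ge t)\le Eh\Big(\sum_{i\ge2}w_i(B_i-p_i)\Big),\qquad h(y)=\mathrm P(y+U\ge t)=\min\big(1,(y-t+1)_+\big).$$

We show that this expectation is largest when all weights equal $1$. By continuity we may assume that they are positive. For $u\ge1$ put

$$g(u)=Eh\Big(\sum_{i\ge2}\min(1,uw_i)(B_i-p_i)\Big).$$

Split this sum as $X_u+T_u$, where $X_u$ contains the terms with $uw_i<1$. The function $g$ is continuous and piecewise linear. Outside a finite set,

$$g'(u)=\frac1u\,E\big[X_u\,\mathbf 1\{t-1<X_u+T_u\le t\}\big],$$

which is nonnegative by Lemma 3.3. For large $u$ we have $g(u)=Eh(N-M)=1-\Psi(M+t)$. This proves the first inequality. The second follows on replacing $B_i$ by $1-B_i$ and $U$ by $1-U$. □

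The second comparison links the two tails. It is a variant of the isoperimetric inequality of Bollobás and Leader [2] for down-sets in the weighted cube. We need unequal $p_i$ and the same $\Psi$ as in Lemma 4.1, so we give a proof.

**Lemma 4.2.** If $\mathrm P(W\le y)>0$ and $\mathrm P(W\le y)\ge\Psi(r)$, then $\mathrm P(W\le y+1)\ge\Psi(r+1)$.

**Proof:**
We use induction on $m$. For $m=1$ we have $\mathrm P(W\le y+1)=1$.

Let $m\ge2$. Increasing $r$ if necessary, we may assume $\mathrm P(W\le y)=\Psi(r)$. Put $p=p_m$ and $q=1-p$. Let $\Psi_0$ be the function $\Psi$ for the first $m-1$ summands, so that

$$\Psi(u)=q\Psi_0(u)+p\Psi_0(u-1).$$

For $b\in\{0,1\}$ put

$$\alpha_b=\mathrm P(W\le y\mid B_m=b),\qquad \alpha_b'=\mathrm P(W\le y+1\mid B_m=b).$$

Since $0\le w_m\le1$, we have $\alpha_1\le\alpha_0\le\alpha_1'$. In particular $\alpha_0>0$.

Suppose $\alpha_0\ge\Psi_0(r)$. Then $\alpha_1'\ge\Psi_0(r)$, and $\alpha_0'\ge\Psi_0(r+1)$ by induction. So $q\alpha_0'+p\alpha_1'\ge\Psi(r+1)$.

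Otherwise the equality $q\alpha_0+p\alpha_1=q\Psi_0(r)+p\Psi_0(r-1)$ implies

$$0\le\Psi_0(r-1)<\alpha_1\le\alpha_0<\Psi_0(r).$$

The function $\Psi_0$ maps $[0,m-1]$ bijectively onto $[0,1]$. Define

$$I(\alpha)=\Psi_0(\Psi_0^{-1}(\alpha)+1).$$

Then $I(\Psi_0(u))\ge\Psi_0(u+1)$ for every real $u$. The function $I$ is piecewise linear, with successive slopes $\mathrm P(N_0=k+1)/\mathrm P(N_0=k)$ for $0\le k\le m-2$, where $N_0=B_2+\dots+B_{m-1}$. Sums of independent Bernoulli variables have log-concave probabilities, so $I$ is concave. Induction and then concavity give

$$q\alpha_0'+p\alpha_1'\ge qI(\alpha_0)+pI(\alpha_1)\ge qI(\Psi_0(r))+pI(\Psi_0(r-1))\ge\Psi(r+1).$$

□

**Lemma 4.3.** Let $s,t\ge3$ and $L=\lceil s+t\rceil$. There are an integer $k$ and a number $p\in[0,1]$ such that

$$k+s\le mp\le k+L-t$$

and

$$\mathrm P(W\le-s)\le \mathrm P(\mathrm{Bin}(m,p)\le k),\qquad \mathrm P(W\ge t)\le \mathrm P(\mathrm{Bin}(m,p)\ge k+L).$$

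**Proof:**
Put $\alpha=\mathrm P(W\le-s)$ and $\beta=\mathrm P(W\ge t)$. Let $r_0=M+1+t-L$ and $r_1=M+1-s$, so that $r_0\le r_1$. We first find $r\in[r_0,r_1]$ with

$$\alpha\le\Psi(r),\qquad\beta\le1-\Psi(r+L-1). \tag{7}$$

If $\alpha\le\Psi(r_0)$, then $r=r_0$ works by Lemma 4.1. Otherwise $\Psi(r_0)<\alpha\le\Psi(r_1)$, again by Lemma 4.1. Choose $r\in(r_0,r_1]$ with $\Psi(r)=\alpha>0$. Since $-s+L-1<t$, applying Lemma 4.2 $L-1$ times gives

$$1-\beta\ge \mathrm P(W\le-s+L-1)\ge\Psi(r+L-1).$$

This proves (7).

Write $r=k+1-\theta$, with $k$ an integer and $0<\theta\le1$. Let $N'$ be the sum of $N$ and an independent Bernoulli variable with mean $\theta$. For each integer $i$,

$$\Psi(i+1-\theta)=\mathrm P(N\le i-1)+(1-\theta)\mathrm P(N=i)=\mathrm P(N'\le i).$$

So (7) says that $\alpha\le \mathrm P(N'\le k)$ and $\beta\le \mathrm P(N'\ge k+L)$.

The variable $N'$ is a sum of $m$ independent Bernoulli variables. Its mean is

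$$\lambda=M+\theta=k+(M+1-r)\in[k+s,\;k+L-t].$$

Apply Lemma 2.2(ii) and take $p=\lambda/m$. □

## 5. Optimal bounds for an arbitrary loss function when ε is given

**Theorem 5.1.** Let $\xi_1,\dots,\xi_m$ be independent with values in $[0,1]$, and let $S=\sum_i(\xi_i-E\xi_i)$. Put $T_p=\mathrm{Bin}(m,p)-mp$. For all real $s,t\ge3$ and $c_1,c_2\ge0$,

$$c_1\mathrm P(S\le-s)+c_2\mathrm P(S\ge t)\le\sup_{0\le p\le1}\big[c_1\mathrm P(T_p\le-s)+c_2\mathrm P(T_p\ge t)\big].$$

The same holds when all four events are defined by strict inequalities. Both bounds are optimal.

**Proof:**
Lemma 4.3 gives the bound for weighted sums, and Lemma 2.1 extends it to $S$. For the strict version use the thresholds $s+\eta$ and $t+\eta$, bound the right side by the supremum for the strict events, and let $\eta\downarrow0$. The bounds are optimal because each $T_p$ is an admissible $S$. □

For $0<\varepsilon<1$ and a positive integer $L$ put

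$$\Delta(m,\varepsilon,L)=\max_{\substack{k\in\mathbb Z\\ 0\le k<m(1-\varepsilon)}}\ \sum_{\substack{0\le i\le m\\ i\le k\ \text{or}\ i\ge k+L}}\binom mi\Big(\varepsilon+\frac km\Big)^i\Big(1-\varepsilon-\frac km\Big)^{m-i}.$$

**Theorem 5.2.** Let the test sample have size $m$, and let $3/m\le\varepsilon<1$. With suprema over all measures $\rho$, all classifiers and all loss functions with values in $[0,1]$,

$$\sup \mathrm P\big(|\mathcal E(f)-\mathcal E_{\mathbf z}(f)|\ge\varepsilon\big)=\Delta(m,\varepsilon,\lceil2m\varepsilon\rceil), \tag{8}$$

$$\sup \mathrm P\big(|\mathcal E(f)-\mathcal E_{\mathbf z}(f)|>\varepsilon\big)=\Delta(m,\varepsilon,\lfloor2m\varepsilon\rfloor+1). \tag{9}$$

These are also the suprema of $\mathrm P(|S|\ge m\varepsilon)$ and $\mathrm P(|S|>m\varepsilon)$ over all independent $\xi_i\in[0,1]$.

**Proof:**
Put $t=m\varepsilon$ and $L=\lceil2t\rceil$. For the 0-1 loss with $\mathcal E(f)=\varepsilon+k/m$, the probability in (8) is the $k$-th term of the maximum defining $\Delta$. This proves the lower bound in (8).

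For the upper bound, by Lemmas 2.1 and 4.3 it is enough to bound

$$g_k(p)=\mathrm P(\mathrm{Bin}(m,p)\le k)+\mathrm P(\mathrm{Bin}(m,p)\ge k+L)$$

on the interval of those $p\in[0,1]$ with $k+t\le mp\le k+L-t$. We have

$$g_k'(p)=m\big[\mathrm P(\mathrm{Bin}(m-1,p)=k+L-1)-\mathrm P(\mathrm{Bin}(m-1,p)=k)\big].$$

This can change sign only from negative to positive. If $k<0$, then $g_k$ is nondecreasing. If $k+L>m$, it is nonincreasing. If both hold, it vanishes.

So, unless $g_k$ vanishes, its maximum is attained at the left endpoint with $k\ge0$, or at the right endpoint with $k+L\le m$. The substitution $(k,p)\mapsto(m-k-L,1-p)$ turns the second case into the first. In the first case $p=\varepsilon+k/m$. Either $p=1$ and $g_k(p)=0$, or $k<m(1-\varepsilon)$ and $g_k(p)\le\Delta(m,\varepsilon,L)$. This proves (8).

The supremum in (9) is the limit of the suprema in (8) at $\varepsilon'$, as $\varepsilon'\downarrow\varepsilon$. For $\varepsilon'$ slightly larger than $\varepsilon$ the range of $k$ is unchanged and $\lceil2m\varepsilon'\rceil=\lfloor2m\varepsilon\rfloor+1$. Continuity gives (9). □

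Every entry of [9, Table 2] satisfies $m\varepsilon\ge3$. Those sample sizes are therefore sufficient, and still the least possible, for arbitrary losses in $[0,1]$. Table 1 compares some of them with Hoeffding's bound $2\exp(-2m\varepsilon^2)$ and with the union of two optimal one-sided bounds at level $\delta/2$. The last two columns are quoted from the tables in [9].

**Table 1.** Sample sizes that guarantee (1) for every loss with values in $[0,1]$

| $\varepsilon$ | $\delta$ | Hoeffding [8] | Union of one-sided bounds | Theorem 5.2 |
|---|---|---|---|---|
| 0.10 | 0.10 | 150 | 78 | 70 |
| 0.10 | 0.01 | 265 | 176 | 170 |
| 0.05 | 0.10 | 600 | 291 | 280 |
| 0.05 | 0.01 | 1060 | 683 | 670 |
| 0.01 | 0.10 | 14979 | 6864 | 6800 |
| 0.01 | 0.01 | 26492 | 16687 | 16600 |

## 6. Optimal bounds for a given δ

At the usual reliabilities the condition $m\varepsilon\ge3$ can be dropped.

**Theorem 6.1.** Suppose that $m\ge10$ and $\delta\le1/10$, or that $m\ge20$ and $\delta\le1/4$. Let $\varepsilon>0$. Then (1) holds for all $\rho$, $f$ and all losses in $[0,1]$ if and only if it holds for all $\rho$, $f$ and the 0-1 loss. In particular, the least $\varepsilon$ is the same in the two problems.

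**Proof:**
For $m\varepsilon\ge3$ this is the strict version of Theorem 5.1.

Let $m\varepsilon<3$. We show that (1) already fails for the 0-1 loss. Apply Theorem 5.1 to $n\le m$ fair Bernoulli variables and $m-n$ constants. This gives

$$\sup_p \mathrm P(|T_p|>m\varepsilon)\ge\sup_p \mathrm P(|T_p|\ge3)\ge \mathrm P\big(|\mathrm{Bin}(n,\tfrac12)-\tfrac n2|\ge3\big).$$

The right side is $112/2^{10}>1/10$ for $n=10$, and $275960/2^{20}>1/4$ for $n=20$. □

## 7. Remarks

For the 0-1 loss, formula (9) is due to Jaworski [9]. Chen [3] reduced the Bernoulli problem to finitely many values of $p$ with no condition on $m$. The endpoint argument in the proof of Theorem 5.2 follows his. The new part is the passage from Bernoulli variables to all bounded variables, for both tails together.

For general bounded summands, Bentkus [1] improved Hoeffding's inequality [8] to a bound of $e$ times an interpolated binomial tail. His bound also covers martingales, for which the factor cannot be less than $2$. Dzindzalieta, Juškevičius and Šileikis [4] obtained exact bounds for symmetric summands, where the two tails are equal. Theorem 5.1 needs no symmetry and loses no factor.

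Recent work settles Gaffke's conjecture [11], Feige's conjecture [5] and Samuels' conjecture [10]. Those are one-sided statements about nonnegative variables with constrained means, and they are not used here. The first yields confidence intervals whose width depends on the data, whereas (1) concerns a fixed distance from the empirical error.

We do not determine the optimal bound when $m\varepsilon<3$, and we do not claim that the constant $3$ is necessary. It comes from the condition $x\ge2$ in Lemma 3.3. The hypothesis $m\ge1+1/(4\varepsilon^2)$ of [9, Theorem 3.2] implies $m\varepsilon\ge3$ as soon as $m\ge35$. For these $m$, Theorem 5.2 extends that theorem to arbitrary losses over its whole range.
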